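\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\e}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\Oe}{\Omega_\varepsilon}
\newcommand{\Div}{\operatorname{div}}

\begin{document}

\title{Uniform regularity and limit shapes of local optima in the fixed domain approximation of a planar non-smooth design problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the fixed domain approximation of a planar shape optimization problem of tracking type. The control enters a non-smooth elliptic equation through a regularized Heaviside function weighted by $1/\e$, and the objective contains no Sobolev, perimeter or proximal term. The non-linearity is convex and non-decreasing, the source has a sign, and either the non-linearity is $C^{1,1}$ on the range of the states or the desired state lies below all of them. We consider arbitrary local optima whose designs contain a fixed neighbourhood of the observation set, with no lower bound on the radius of optimality. We prove that these designs are open sets satisfying interior regularity estimates independent of $\e$. If they also stay away from the outer boundary, a subsequence converges, as $\e\to0$, to a domain of the same topological type. This domain is bounded by finitely many, possibly touching, $C^{1,\gamma}$ curves, on which the optimality condition of the shape problem holds pointwise. Both distance requirements are verified under conditions on the given data. The main tool is a geometric form of the second-order condition for the non-symmetric state--adjoint system.
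\end{abstract}

\section{Introduction}
The subject of this paper is the behaviour, as $\e\searrow0$, of the local optima of
\begin{equation}\tag{$Q_\e$}\label{Q}
\left.\begin{aligned}
\min_{g\in\mathcal F}\quad&\int_E(y-y_d)^2\,dx+\alpha\int_D(1-H_\e(g))\,dx\\
\text{s.t.}\quad&-\Delta y+\beta(y)+\frac1\e H_\e(g)y=f\ \text{ in }D,\qquad y=0\ \text{ on }\partial D.
\end{aligned}\ \right\}
\end{equation}
Here $D\subset\R^2$ is the hold-all domain, $E\Subset D$ is the observation set, $\alpha>0$, and
\[\mathcal F:=\{g\in L^2(D):g\le0\text{ a.e.\ in }E\}.\]
The function $H_\e(t)$ equals $0$ for $t\le0$, $t^2(3\e-2t)/\e^3$ for $0<t<\e$, and $1$ for $t\ge\e$. The mapping $\beta$ is convex and non-decreasing, and it need not be differentiable. Problem \eqref{Q} is the fixed domain approximation \cite{NPT} of the shape and topology optimization problem
\begin{equation}\tag{$P_\Omega$}\label{P}
\min_{E\subset\Omega\subset D}\ \int_E(y-y_d)^2\,dx+\alpha|\Omega|\quad\text{s.t.}\quad-\Delta y+\beta(y)=f\text{ in }\Omega,\quad y\in H^1_0(\Omega).
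\end{equation}

Our starting point is the work of Betz \cite{B2} on strong stationarity for this approximation, together with its companions \cite{B1,B3}. In those papers the state equation has an extra source $\e g$. The objective also contains the squared distance, in a Sobolev norm, from $g$ to a parametrization of a given smooth optimal shape. That term provides compactness, but it is centred at the solution one is looking for. Accordingly, \cite{B1} shows that \emph{some} sequence of local optima approaches the given shape. The passage to the limit in \cite{B3} uses the convergence of this sequence in $H^s$, $s>3$.

We remove both terms and ask what becomes of an \emph{arbitrary} sequence of local optima. Nothing in \eqref{Q} explicitly penalizes intermediate values of $H_\e(g)$, thin members or large numbers of holes. Dirichlet problems on such sets may converge to relaxed problems that are posed on no domain at all \cite{BD}. Moreover, $\Gamma$-convergence says nothing about local optima whose radius of optimality shrinks with $\e$.

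We show that these degenerations do not occur. Let the data satisfy Assumptions \ref{a:data} and \ref{a:beta}, which contain the sign and smoothness conditions. Consider local optima whose designs contain a fixed neighbourhood of $E$.
\begin{itemize}
\item Each design is an open set $\Oe$. In compact subsets of $D$ it is flat, seen from the inside, at all scales below a threshold independent of $\e$ and of the local optimum. There the state $y$ and the adjoint state $p$ satisfy $|\nabla y||\nabla p|\approx\alpha$ uniformly near $\partial\Oe$ (Theorem \ref{t:unif}).
\item If the designs also stay away from $\partial D$, a subsequence converges to a domain $\Omega$ and is eventually homeomorphic to it. The boundary of $\Omega$ consists of finitely many, possibly touching, $C^{1,\gamma}$ curves, on which $\partial_\nu y\,\partial_\nu p=-\alpha$ (Theorem \ref{t:lim}).
\end{itemize}
Neither the existence nor the regularity of an optimal shape is presupposed. The two distance requirements are imposed on the limit shape in \cite{B3} as well, and we derive them from conditions on the data in section \ref{s:data}. Contact with $\partial E$ and the three-dimensional case are not covered. We also do not prove that the boundaries converge in $C^1$.

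Several earlier results are close to ours. Buttazzo, Maiale, Mazzoleni, Tortone and Velichkov \cite{BMMTV} proved regularity of globally optimal shapes for a linear equation and an affine cost, when state and adjoint state have comparable sources. Their Lipschitz and non-degeneracy estimates use competitors of finite size, which are not available here. For bilinear control problems with a fixed bound on the potential, the bang-bang property and the regularity of the switching curve are due to Ferreri, Mazari-Fouquer and Prunier \cite{FMP}, after \cite{MW,CKT}. Our Lemma \ref{l:first} is of this kind and uses their idea that singular points are unstable. Its constants degenerate as $\e\to0$.

When state and adjoint state are proportional, one obtains a scalar one-phase problem. For its singular perturbation, \cite{AS} gives uniform regularity of minimizers and \cite{K} studies stable solutions. For its sharp version, curvature estimates for stable solutions are proved in \cite{KW}; see also \cite{FS}. We know of no earlier $\e$-independent regularity result for the coupled system, even for global minimizers.

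The paper is organized as follows. Section \ref{s:ass} collects the assumptions. In section \ref{s:opt} we derive first- and second-order conditions and turn the latter into a bound on the oscillation of the normal of $\partial\Oe$ (Proposition \ref{p:geo}). Combining stability with translation invariance is the idea of Sternberg and Zumbrun \cite{SZ}, and double integrals of $|n(x)-n(x')|^2$ are familiar from nonlocal perimeters \cite{F5}. The new difficulty is that $y/p$ is not known to be bounded, so every estimate must involve the product $yp$ only. In section \ref{s:unif} we deduce flatness by means of Hadamard's formula for the Green function. Section \ref{s:lim} contains the passage to the limit, and section \ref{s:data} the conditions on the data. The proofs use only standard tools, chiefly elliptic theory as in \cite{GT}.

\subsection*{Notation}
We write $d(\cdot,A)$ for the distance to $A$, $E_s:=\{d(\cdot,E)<s\}$, and $\chi_A$ for a characteristic function. The symbol $|A|$ denotes area or, for curves, length. For a disc $U$, $\lambda U$ is the concentric disc with $\lambda$ times the radius. We identify $\R^2$ with $\mathbb C$ and set $\partial=\frac12(\partial_1-i\partial_2)$, $\bar\partial=\frac12(\partial_1+i\partial_2)$. The \emph{logarithmic cutoff} between concentric discs $B_r\subset B_R$ equals $1$ in $B_r$, equals $0$ outside $B_R$, and is harmonic in between. Its Dirichlet integral is $2\pi/\log(R/r)$.

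\section{Standing assumptions and preliminary results}\label{s:ass}
\begin{assumption}[The data]\label{a:data}
$D\subset\R^2$ is a bounded $C^{1,1}$ domain and $E\Subset D$ is a simply connected Lipschitz domain. Further, $\alpha>0$, $y_d\in L^2(E)$, and $f\in L^\infty(D)$ satisfies $f\le\beta(0)$. In $D\setminus\bar E$, the function $f$ is Lipschitz continuous and $\sup f<\beta(0)$.
\end{assumption}

For measurable $\theta:D\to[0,1]$, let $y_\theta$ solve the state equation with $\theta$ in place of $H_\e(g)$. Let $y_D$ be the state for $\theta=0$.

\begin{assumption}[The non-smoothness]\label{a:beta}
The function $\beta:\R\to\R$ is convex and non-decreasing, and one of the following holds:
\begin{enumerate}
\item[(a)] $y_d\le y_D$ a.e.\ in $E$;
\item[(b)] $\beta$ is differentiable in $(-\infty,0)$, and $\beta'$ is Lipschitz continuous on bounded subsets of this interval.
\end{enumerate}
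\end{assumption}

Both assumptions are in force throughout. The sign condition on $f$ is that of \cite[Section 4]{B2}. Alternative (a) allows arbitrarily many kinks. Alternative (b) allows every $y_d$ and covers $\beta=\max\{\cdot,0\}$.

The maximum principle gives $y_D\le y_\theta<0$ in $D$. On $(-\infty,0]$, the mapping $\beta$ has Lipschitz constant $\Lambda:=\beta'_+(0)$. Every $\theta$ vanishing in $E$ equals $H_\e(g)$ for some $g\in\mathcal F$ with values in $[0,\e]$. Since $\theta\mapsto y_\theta\in L^2(D)$ is sequentially weak$^*$ continuous, \eqref{Q} has a global minimizer.

\begin{definition}
A control $\bar g\in\mathcal F$ is a local optimum of \eqref{Q} if it minimizes the reduced objective in the intersection of $\mathcal F$ with some $L^2(D)$-ball around $\bar g$.
\end{definition}

Fix $\sigma>0$ with $E_\sigma\Subset D$.

\begin{assumption}[The control constraint is not touched]\label{a:cq}
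The local optimum satisfies $\bar g\le0$ a.e.\ in $E_\sigma$.
\end{assumption}

Let $\e\in(0,1]$ and let $\bar g$ be a local optimum with state $\bar y$. Put $\theta:=H_\e(\bar g)$ and $\zeta:=\beta'_+(\bar y)\in[0,\Lambda]$. The adjoint state $p\in H^1_0(D)$ is defined by
\begin{equation}\label{adj}
-\Delta p+\zeta p+\e^{-1}\theta p=2\chi_E(\bar y-y_d).
\end{equation}
We abbreviate
\[\ell:=\sqrt\e,\quad u:=-\bar y,\quad v:=p/\alpha,\quad\tilde f:=\beta(0)-f,\quad\tilde\beta(t):=\beta(0)-\beta(-t).\]
Then $0\le\tilde\beta(u)\le\Lambda u$ and
\begin{equation}\label{uv}
-\Delta u+\tilde\beta(u)+\ell^{-2}\theta u=\tilde f\ \text{ in }D,\qquad-\Delta v+\zeta v+\ell^{-2}\theta v=0\ \text{ in }D\setminus\bar E.
\end{equation}
Unless stated otherwise, constants $c,C>0$ do not depend on $\e$, on $\bar g$, or on its radius of optimality. By standard estimates, $0<u\le-y_D$, and $u,v$ are bounded by $C$ in $H^1_0(D)\cap L^\infty(D)$. For fixed $\e$ they are of class $W^{2,q}$, $q<\infty$, away from $\bar E$ and up to $\partial D$.

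\section{Optimality conditions for \eqref{Q}}\label{s:opt}
We call $k\in L^\infty(D)$ a \emph{perturbation} if $k=0$ in $E$ and $0\le\theta+k\le1$. The difference $w:=y_{\theta+k}-\bar y$ then solves
\begin{equation}\label{w}
-\Delta w+(\hat\zeta+\e^{-1}\theta)w=\e^{-1}k(u-w),
\end{equation}
where $\hat\zeta\in[0,\Lambda]$ is a difference quotient of $\beta$. If $k$ has a sign, $w$ has the same sign.

\begin{lemma}\label{l:first}
Let $\bar g$ be a local optimum of \eqref{Q}.
\begin{enumerate}
\item[(i)] Almost everywhere in $D\setminus E$, we have $\theta=1$ where $uv<\e$ and $\theta=0$ where $uv>\e$.
\item[(ii)] Let Assumption \ref{a:cq} hold. Then $v>0$ in $D\setminus\bar E$. For every perturbation with $|\{k\ne0\}|$ sufficiently small,
\begin{equation}\label{basic}
\int_Dkvw\le\int_Dk(uv-\e)+C\e\int_Ew^2 .
\end{equation}
Moreover, $\nabla(uv)\neq0$ on $\Gamma:=\{x\in D\setminus\bar E:uv=\e\}$.
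\end{enumerate}
\end{lemma}
\begin{proof}
The proof is given in Appendix \ref{app}.
\end{proof}

Assumption \ref{a:cq} is supposed to hold until the end of section \ref{s:lim}. We define the \emph{design}
\[\Oe:=\bar E\cup\{uv>\e\}.\]
In $E_\sigma\setminus\bar E$ we have $uv\ge\e$, and equality would produce a critical point on $\Gamma$. Hence $\Oe$ is open, $E_\sigma\subset\Oe\Subset D$, and $\theta=\chi_{D\setminus\Oe}$ a.e. Its boundary $\Gamma$ is a finite union of disjoint $C^1$ Jordan curves. Outside $\bar E$ we set
\[\rho:=\sqrt{uv},\qquad\delta:=\ell+d(\cdot,\R^2\setminus\Oe),\qquad\Phi:=4\,\partial u\,\partial v,\qquad W:=\min\{uv/\e,1\}.\]
On $\Gamma$ we have $\rho=\ell$, and $n:=\nabla\rho/|\nabla\rho|$ is the inner normal of $\Oe$. Since $\bar\partial\Phi=\Delta u\,\partial v+\Delta v\,\partial u$, the equations \eqref{uv} give
\begin{equation}\label{hopf}
\bar\partial\Phi=\partial W+(\tilde\beta(u)-\tilde f)\,\partial v+\zeta v\,\partial u\quad\text{in }D\setminus\bar E.
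\end{equation}

\subsection{Bounds independent of $\e$}
\begin{lemma}\label{l:v}
We have $v\ge c$ on $\partial E_{\sigma/2}$ and $v\le Cu$ in $D\setminus E_{\sigma/2}$.
\end{lemma}
\begin{proof}
Suppose that the first claim fails along a sequence of parameters and local optima. By Harnack's inequality, $v\to0$ locally uniformly in the connected set $E_\sigma\setminus\bar E$. Outside $\bar E$, $v$ is non-negative and subharmonic, and it vanishes on $\partial D$. The maximum principle and Caccioppoli's inequality therefore give $v\to0$ in $L^\infty\cap H^1(D\setminus\bar E_s)$ for each $s>0$, and $\nabla v\to0$ uniformly on $\partial D$.

The gradient of $u$ is bounded in $L^2(D)$. It is also bounded on $\partial D$, as $u\le-y_D$. Extend $W$ continuously by zero outside $D$. Integration by parts in \eqref{hopf} shows that $\partial W\to0$ as distributions in the connected set $\R^2\setminus\bar E$. Every weak$^*$ limit of the real functions $W$ is thus constant. This is impossible, because $W=1$ in $E_\sigma\setminus\bar E$ and $W=0$ outside $D$.

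Next, $u\ge c$ on $\partial E_{\sigma/2}$, since $\theta=0$ and $\tilde f\ge c$ in $E_\sigma\setminus\bar E$. Outside $\bar E$, the operator $-\Delta+\Lambda+\ell^{-2}\theta$ maps $u$ to a function $\ge c$ and $v$ to a function $\le C$. The second claim follows by comparison.
\end{proof}

From now on $U$ is a fixed disc with $4U\subset D\setminus E_{\sigma/2}$. Constants may depend on $U$.

\begin{lemma}\label{l:loc}
In $U$ we have
\begin{equation}\label{grad}
|\nabla u|\le Cu/\delta,\qquad|\nabla v|\le Cv/\delta,\qquad\rho\le C\delta,
\end{equation}
and consequently
\begin{equation}\label{prod}
\begin{gathered}
|\nabla\rho|+|\nabla v|+|\nabla u||\nabla v|+|v\Delta u|+|u\Delta v|\le C,\\
v+v|\nabla u|+u|\nabla v|\le C\rho,\qquad\rho\le Cu.
\end{gathered}
\end{equation}
\end{lemma}
\begin{proof}
Let $x\in3U$ and $B:=B_{c_0\delta(x)}(x)$, where $c_0\le1/4$ is so small that $B\subset4U$. In $B$ we have $\Lambda+\ell^{-2}\theta\le C\delta(x)^{-2}$ and $\tilde f\ge c$. By comparison, $u\ge c\delta(x)^2$ in $\frac12B$. Hence $|\Delta u|\le Cu/\delta(x)^2$ in $\frac12B$, and the same inequality holds for $v$. Harnack's inequality and the interior gradient estimate give the two gradient bounds in $3U$.

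Let $x\in U$ and $r:=\delta(x)-\ell$. The bound on $\rho(x)$ is clear if $r=0$ or if $r$ exceeds the radius of $U$. Otherwise choose $x_0\in\Gamma$ with $|x-x_0|=r$. We claim that
\[u(x_0)\ge c\,u(x)\,\ell/\delta(x).\]
For $r\le2\ell$ this follows from the gradient bound. For $r>2\ell$ we have $u\ge cu(x)$ in $B_{r/2}(x)$. Hopf's barrier for $-\Delta+\Lambda$ in $B_r(x)$ gives $u\ge cu(x)\ell/r$ at the point of $[x,x_0]$ at distance $\ell$ from $x_0$. The gradient bound carries this over to $x_0$.

The same claim holds for $v$. Multiplying the two and using $\rho(x_0)=\ell$ yields $\rho(x)\le C\delta(x)$. Finally, \eqref{prod} follows from \eqref{grad}, \eqref{uv}, $v\le Cu$ and $\theta uv\le\ell^2$.
\end{proof}

\subsection{The second-order condition}
Let $M:=\Lambda+1$ and $L:=-\Delta+M+\ell^{-2}\theta$. We denote by $a(\cdot,\cdot)$ the bilinear form of $L$ on $H^1_0(U)$ and by $G$ its Dirichlet Green function in $U$. For $x,x'\in\Gamma\cap U$ put
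\[\mathcal K(x,x'):=\frac{u(x)v(x')+v(x)u(x')}{2\ell^4}\,G(x,x')\ \ge\ \ell^{-2}G(x,x').\]
The inequality holds because $uv=\ell^2$ on $\Gamma$. In double integrals, a prime marks evaluation at $x'$.

\begin{lemma}\label{l:second}
For every continuous $\eta\ge0$ on $\Gamma$ with compact support in $U$,
\begin{equation}\label{stab}
\iint_{\Gamma\times\Gamma}\mathcal K\,\eta\eta'\le\frac1\ell\int_\Gamma|\nabla\rho|\,\eta^2+C\Big(\int_\Gamma\eta\Big)^2 .
\end{equation}
\end{lemma}
\begin{proof}
Extend $\eta$ to a non-negative function in $C_c(U)$. For $t>0$ let $k$ be the characteristic function of $\{0<uv-\e<t\eta|\nabla(uv)|\}$. Keep $\e$ fixed and let $t\to0$. By the coarea formula, $k/t$ converges as a measure to $\eta\,ds$ on $\Gamma$, and
\[t^{-2}\int k(uv-\e)\to\frac12\int_\Gamma|\nabla(uv)|\eta^2=\ell\int_\Gamma|\nabla\rho|\eta^2 .\]
By \eqref{w}, $w\ge0$ tends to zero uniformly and $Lw\ge\e^{-1}k(u-w)$. As $G$ is non-negative and lower semicontinuous,
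\[\liminf_{t\to0}t^{-2}\int kvw\ge\e\iint\mathcal K\,\eta\eta'.\]

It remains to estimate $w$ in $E$. Let $q$ solve \eqref{adj} with right-hand side $\chi_Ew/\|w\|_{L^2(E)}$. Then $0\le q\le C$, so $q\le Cv$ outside $E_{\sigma/2}$ by Lemma \ref{l:v} and comparison. Convexity of $\beta$ and $w\ge0$ give $\hat\zeta w\ge\zeta w$. Testing \eqref{w} with $q$ therefore yields
\[\|w\|_{L^2(E)}\le\e^{-1}\int kuq\le C\e^{-1}\int kuv=Ct\int_\Gamma\eta+o(t).\]
Insert these three estimates into \eqref{basic} and divide by $\e t^2$.
\end{proof}

The first two integrals in \eqref{stab} are of order $1/\ell$. Translation invariance makes them cancel, as the next result shows.

\begin{proposition}\label{p:geo}
For every Lipschitz function $\eta\ge0$ with compact support in $U$,
\begin{equation}\label{geo}
\frac1{\ell^2}\iint_{\Gamma\times\Gamma}G\,|n-n'|^2\,\eta\eta'\le C\|\eta\|_{H^1(U)}^2+C\Big(\int_\Gamma\eta\Big)^2 .
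\end{equation}
\end{proposition}
\begin{proof}
By approximation we may take $\eta\in C_c^\infty(U)$. Since $|n-n'|^2=2-2n\cdot n'$, it suffices, in view of \eqref{stab}, to prove
\begin{equation}\label{transl}
\iint\mathcal K\,\eta\eta'\,n\cdot n'\ge\frac1\ell\int_\Gamma|\nabla\rho|\eta^2-C\|\eta\|^2_{H^1}.
\end{equation}
Put $F:=Lu=\tilde f+Mu-\tilde\beta(u)$ and $b:=M-\zeta$. Then
\[u\le F\le C,\qquad|\nabla F|\le C(1+|\nabla u|),\qquad Lv=bv,\qquad1\le b\le M.\]
Fix $i\in\{1,2\}$ and let $m_i:=-\ell^{-2}\partial_i\theta$, which is the measure $\ell^{-2}n_i\,ds$ on $\Gamma$. Differentiation gives
\[L\partial_iu=um_i+\partial_iF,\qquad L\partial_iv=vm_i+\partial_i(bv).\]
Let $\dot u,\dot v\in H^1_0(U)$ solve $L\dot u=\eta um_i$ and $L\dot v=\eta vm_i$. The left-hand side of \eqref{transl} is the sum over $i$ of $a(\dot u,\dot v)$. Write
\[\dot u=\eta\,\partial_iu+uA,\qquad\dot v=\eta\,\partial_iv+vB,\qquad A,B\in H^1_0(U).\]
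Then
\begin{align*}
L(uA)&=R_1:=2\nabla\eta\cdot\nabla\partial_iu+\Delta\eta\,\partial_iu-\eta\,\partial_iF,\\
L(vB)&=R_2:=2\nabla\eta\cdot\nabla\partial_iv+\Delta\eta\,\partial_iv-\eta\,\partial_i(bv),
\end{align*}
and bilinearity gives
\begin{equation}\label{split}
2a(\dot u,\dot v)=\int\eta^2\,\partial_i(uv)\,dm_i+\big[\langle R_1,\eta\partial_iv\rangle+\langle R_2,\eta\partial_iu\rangle\big]+2a(uA,vB).
\end{equation}
Summed over $i$, the first term equals $2\ell^{-1}\int_\Gamma|\nabla\rho|\eta^2$. After integration by parts, the sum of the brackets equals
\[\int-2|\nabla\eta|^2\,\nabla u\cdot\nabla v-\eta^2\nabla v\cdot\nabla F+bv\Div(\eta^2\nabla u).\]
By \eqref{prod}, its modulus is at most $C\|\eta\|^2_{H^1}$.

For the last term in \eqref{split}, let $\|\psi\|_*^2:=\int\rho^2(|\nabla\psi|^2+\psi^2)$. For $\psi\in H^1_0(U)$, integration by parts shows
\[a(u\psi,v\psi)=\int\rho^2|\nabla\psi|^2+\tfrac12(vLu+uLv)\psi^2\ge\|\psi\|_*^2 .\]
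Hence, with $\psi:=A-B$,
\begin{equation}\label{AB}
\begin{aligned}
2a(uA,vB)&=a(uA,vA)+a(uB,vB)+\langle uR_2-vR_1,\psi\rangle\\
&\ge\tfrac12\|\psi\|_*^2+\langle uR_2-vR_1,\psi\rangle .
\end{aligned}
\end{equation}
Let $J:=u\nabla v-v\nabla u$. Then $\Div J=vF-b\rho^2$ and $\partial_kJ_i+\partial_iJ_k=2(u\,\partial_{ik}v-v\,\partial_{ik}u)$. It follows that
\begin{align*}
uR_2-vR_1={}&\Div(J_i\nabla\eta-\partial_i\eta\,J)+\partial_i(J\cdot\nabla\eta-b\eta\rho^2)\\
&+\partial_i\eta\,\Div J+bv\,\partial_i(\eta u)+\eta v\,\partial_iF .
\end{align*}
By \eqref{prod}, the expressions being differentiated in the first line, and all terms in the second, are bounded by $C\rho(\eta+|\nabla\eta|)$. Thus $|\langle uR_2-vR_1,\psi\rangle|\le C\|\eta\|_{H^1}\|\psi\|_*$. Young's inequality in \eqref{AB} gives $a(uA,vB)\ge-C\|\eta\|_{H^1}^2$, and \eqref{transl} follows.
\end{proof}

\section{Regularity uniformly in $\e$}\label{s:unif}
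In the next three lemmas we consider an arbitrary sequence $\e\to0$ with corresponding local optima. The sequence index is omitted.

\subsection{The scale $\sqrt\e$}
Let $\rho_0(t):=e^t$ for $t\le0$ and $\rho_0(t):=1+t$ for $t\ge0$.

\begin{lemma}\label{l:micro}
Let $x_0\in\Gamma\cap\frac12U$ be a sequence of points. Along a subsequence, and after a rotation,
\[\hat u:=\frac{u(x_0+\ell\,\cdot)}{u(x_0)}\to\rho_0(x_1),\qquad\hat v:=\frac{v(x_0+\ell\,\cdot)}{v(x_0)}\to\rho_0(x_1)\qquad\text{in }C^1_{loc}(\R^2).\]
\end{lemma}
\begin{proof}
Let $\hat\Gamma,\hat\theta,\hat G$ denote $\Gamma,\theta,G$ in the rescaled variables, and let $\hat\rho:=\sqrt{\hat u\hat v}$. Comparison with the Green function of $-\Delta+2$ in $B_{2R}$ gives, for small $\e$,
\[\hat G\ge c_R\ \text{ in }B_R\times B_R,\qquad\hat G(x,x')\ge-\tfrac1{2\pi}\log|x-x'|-C\ \text{ in }B_1\times B_1 .\]
Inequality \eqref{stab} implies
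\begin{equation}\label{stab2}
\iint_{\hat\Gamma\times\hat\Gamma}\hat G\,\eta\eta'\le\int_{\hat\Gamma}|\nabla\hat\rho|\eta^2+C\ell^2\Big(\int_{\hat\Gamma}\eta\Big)^2 .
\end{equation}

(I) \emph{Length bounds.} Since $|\nabla\hat\rho|\le C$, a cutoff function in \eqref{stab2} gives $|\hat\Gamma\cap B_R|\le C_R$. Let $\Gamma_0$ be the component of $\hat\Gamma$ through $0$, and suppose that $\Gamma_0\subset B_1$. By \eqref{prod}, $|\Delta(\hat\rho^2)|\le C$. The divergence theorem and the isoperimetric inequality give $\int_{\Gamma_0}|\nabla\hat\rho|\le C|\Gamma_0|^2$. The choice $\eta=\chi_{\Gamma_0}$ in \eqref{stab2} now shows $\min_{\Gamma_0\times\Gamma_0}\hat G\le C$. Hence $\operatorname{diam}\Gamma_0\ge c$ in every case.

(II) \emph{The limit design.} Apply \eqref{geo} with the rescaled logarithmic cutoff between $B_R$ and $B_{R'}$. Letting first $\e\to0$ and then $R'\to\infty$, we find
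\[\iint_{(\hat\Gamma\cap B_R)^2}|n-n'|^2\to0\quad\text{for every }R .\]
By (I), $|\hat\Gamma\cap B_1|\ge c$. So, along a subsequence, the mean of $n$ over $\hat\Gamma\cap B_1$ tends to a unit vector, say $e_1$, and $\int_{\hat\Gamma\cap B_R}|n-e_1|^2\to0$ for every $R$.

By the length bound, a subsequence of $\hat\theta$ converges in $L^1_{loc}$ to a characteristic function $\theta_\infty$, and arc length on $\hat\Gamma$ converges to a measure $\mu$. The diameter bound gives $0\in\operatorname{supp}\mu$. Since $\nabla\theta_\infty=-e_1\mu$, we obtain $\theta_\infty=\chi_{\{x_1<0\}}$, and $\mu$ is arc length on $\{x_1=0\}$.

(III) \emph{The limit states.} We have $u(x_0)\ge c\ell$ by \eqref{prod}, so the rescaled source tends to zero. By \eqref{grad}, subsequences of $\hat u$ and $\hat v$ converge in $C^1_{loc}$ to positive solutions $u_\infty,v_\infty$ of
\[\Delta h=\chi_{\{x_1<0\}}h\ \text{ in }\R^2,\qquad h(0)=1 .\]
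The positive solutions of this problem form a compact convex set. By Harnack's inequality, each translate of $h$ in the direction $e_2$ is bounded by a multiple of $h$. If $h$ is an extreme point, the translate must then be a multiple of $h$, so $h=e^{\lambda x_2}\varphi(x_1)$. As $\varphi>0$ and $\varphi''=-\lambda^2\varphi$ on $(0,\infty)$, we get $\lambda=0$. By the Krein--Milman theorem, $u_\infty$ and $v_\infty$ depend on $x_1$ only. Their positivity on $\R$ forces $u_\infty'(0),v_\infty'(0)\in[0,1]$.

By the Dirichlet principle, the left-hand side of \eqref{stab2} is at least
\[2\int_{\hat\Gamma}\eta^2-\int|\nabla\eta|^2+(\hat\theta+\ell^2M)\eta^2 .\]
Take $\eta=\min\{e^{x_1},1\}\,\xi(x/R)$ with a fixed smooth cutoff $\xi$, and let $\e\to0$. The last integral tends to
\[\int_{\{x_1=0\}}\eta^2+\int\min\{e^{2x_1},1\}\,|\nabla(\xi(\cdot/R))|^2,\]
and the second term here is bounded independently of $R$. Hence
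\[\Big(1-\frac{u_\infty'(0)+v_\infty'(0)}2\Big)\int_{\{x_1=0\}}\eta^2\le C .\]
Letting $R\to\infty$ gives $u_\infty'(0)=v_\infty'(0)=1$, that is, $u_\infty=v_\infty=\rho_0$.
\end{proof}

The sequence in Lemma \ref{l:micro} was arbitrary. Therefore, uniformly in $x\in\Gamma\cap\frac12U$,
\begin{equation}\label{onG}
\big|\Phi(x)-\overline{n(x)}^{\,2}\big|+\operatorname*{osc}_{\Gamma\cap B_\ell(x)}n\to0,
\end{equation}
and, for small $\e$,
\begin{equation}\label{dens}
\ell\le|\Gamma\cap B_\ell(x)|\le|\Gamma\cap B_{2\ell}(x)|\le5\ell,\qquad\int_{B_\ell(x)}\theta\ge\ell^2 .
\end{equation}

\subsection{Intermediate scales}
\begin{lemma}\label{l:osc}
For any sequences $z\in\frac14U$ and $R\to0$,
\[\ell^{-2}\iint_{(\Gamma\cap B_R(z))^2}G\,|n-n'|^2\to0 .\]
\end{lemma}
\begin{proof}
Let $S:=\sqrt R+\ell$ and choose a maximal $2\ell$-separated subset of $\Gamma\cap B_{\sqrt R}(z)$. In the disjoint discs of radius $\ell$ around its points, $u\ge c\ell$. Let $\xi$ be the logarithmic cutoff between $B_S(z)$ and $B_{\sqrt S}(z)$. By \eqref{dens} and \eqref{uv},
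\[|\Gamma\cap B_{\sqrt R}(z)|\le C\int\ell^{-2}\theta u\,\xi\le C\int(\tilde f\xi-\nabla u\cdot\nabla\xi)\le C\|\xi\|_{H^1}\to0 .\]
Now apply \eqref{geo} with the logarithmic cutoff between $B_R(z)$ and $B_{\sqrt R}(z)$.
\end{proof}

\begin{lemma}\label{l:meso}
Let $z\in\Oe\cap\frac14U$ be a sequence such that $r:=d(z,\Gamma)\to0$, $\ell/r\to0$ and $\rho(z)\ge r/4$. Along a subsequence, and after rotations, the following holds with $O:=\{x_1>-1\}$. The distance function of $(\R^2\setminus\Oe-z)/r$ converges to $1+x_1$ locally uniformly in $\bar O$, and
\[\hat u:=\frac{\rho(z)}r\,\frac{u(z+r\,\cdot)}{u(z)}\to1+x_1,\qquad\hat v:=\frac{\rho(z)}r\,\frac{v(z+r\,\cdot)}{v(z)}\to1+x_1\qquad\text{in }C^1_{loc}(O).\]
\end{lemma}
\begin{proof}
Discs $B_s$ are centred at $z$. We put $R:=\sqrt r$ and $G_z:=G(z,\cdot)$.

(I) \emph{Bounds for the Green function.} Let $T:=\max_{\partial B_{r/2}}G_z$. By Harnack's inequality, $G_z\ge c_1T$ in $B_{r/2}$. The functions $1,u,v$ are supersolutions for $L$. So $G_z\le T$ outside $B_{r/2}$, and \eqref{grad} gives there
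\[G_z\le CT\min\Big\{\frac u{u(z)},\frac v{v(z)}\Big\}\le CT\frac\rho{\rho(z)}\le CT\frac\delta r .\]
In particular $G_z\le c_1T/2$ in a disc of radius $cr$ around a point of $\Gamma\cap\partial B_r$. Testing the equation of $G_z$ with $\min\{G_z,T\}$ shows that the energy of this function is at most $T$. Poincar\'e's inequality in $B_{2r}$ then gives $T^2\le CT$. Therefore
\begin{equation}\label{green}
G_z\le C\min\{1,\delta/r\}\ \text{ outside }B_{r/2},\qquad\int_{U\setminus B_{r/2}}|\nabla G_z|^2+(M+\ell^{-2}\theta)G_z^2\le C .
\end{equation}

(II) \emph{The normal is almost constant.} Let $x'\in\Gamma\cap U$. By Harnack's inequality and \eqref{green}, $G(\cdot,x')\ge cG_z(x')G_z$ on $\partial B_{r/2}$. By comparison, this also holds outside $B_{r/2}$, in particular on $\Gamma$. Let $\omega$ be the measure $\ell^{-1}G_z\,ds$ on $\Gamma\cap B_R$. Lemma \ref{l:osc} gives $\iint|n-n'|^2d\omega\,d\omega\to0$. By averaging and the Cauchy--Schwarz inequality, there is a point $x'$ with
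\[\Big(\int|n-n(x')|\,d\omega\Big)^2\le\iint|n-n'|^2\,d\omega\,d\omega .\]
We rotate the coordinates so that $n(x')=e_1$. Then
\begin{equation}\label{align}
\int|n-e_1|\,d\omega\to0 .
\end{equation}

(III) \emph{We have $\Phi(z)\to1$.} Let $\Omega':=\Oe\cap B_{R/2}$. By \eqref{hopf} and \eqref{prod}, $|\Phi|+|\bar\partial\Phi|\le C$ in $\Omega'$. Subtracting the Cauchy transform of $\chi_{\Omega'}\bar\partial\Phi$, we obtain a function $\Psi=\Phi+O(R)$ that is holomorphic in $\Omega'$ and continuous in its closure. We use two barriers. The first is
\[h(x):=\frac1\ell\int_{\Gamma\cap B_R}G(x,\cdot)\,|n-e_1|\,ds .\]
By \eqref{align}, $h(z)\to0$. For $x\in\Gamma\cap\bar B_{R/2}$ we have $G(x,\cdot)\ge c$ in $B_\ell(x)$. Hence \eqref{onG} and \eqref{dens} give $|\Psi(x)-1|\le Ch(x)+o(1)$.

The second barrier $q\ge0$ solves $Lq=M$ in $B_{R/2}$, with $q=1$ on $\partial B_{R/2}$. Let $\tilde G\le G_z$ be the Green function of $L$ in $B_{R/2}$ with pole $z$. By the same test as in (I), it satisfies the energy bound in \eqref{green}. With the logarithmic cutoff $\xi$ between $B_r$ and $B_{R/2}$,
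\[1-q(z)=\int\ell^{-2}\theta\tilde G\ge\int\ell^{-2}\theta\tilde G\xi=1-\int(\nabla\tilde G\cdot\nabla\xi+M\tilde G\xi)\to1 .\]
So $q(z)\to0$. The function $|\Psi-1|$ is bounded and subharmonic, whence $L|\Psi-1|\le CM$ in $\Omega'$. The maximum principle gives $|\Psi-1|\le C(h+q)+o(1)$ in $\Omega'$, and the claim follows.

(IV) \emph{The limit is a half-plane.} Along a subsequence, the rescaled distance functions converge locally uniformly to $d(\cdot,V)$, where $V$ is closed and $d(0,V)=1$. For the moment, let $O$ be the component of $\R^2\setminus V$ containing $0$.

Let $Z\subset O$ be compact, and let $Z'\Subset O$ be a connected open neighbourhood of $Z\cup\{|x|\le1/2\}$. By Harnack's inequality,
\begin{equation}\label{poles}
G(x,\cdot)\le C_ZG_z\quad\text{outside }z+rZ',\qquad x\in z+rZ .
\end{equation}
Inside $z+rZ'$, the function $G(x,\cdot)$ thus exceeds the Green function of that set by a bounded non-negative function. So a subsequence of the rescaled Green functions converges in $C^1_{loc}$, off the diagonal of $O\times O$, to some $G_\infty>0$. By \eqref{green}, $G_\infty(x,x')\le C_Zd(x',V)$ for $x\in Z$ and $x'\notin Z'$.

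For distinct $x,x'\in z+rZ$, let $G_1:=G(x,\cdot)$, $G_2:=G(x',\cdot)$ and
\[\mathcal T:=\big(\nabla G_1\cdot\nabla G_2+(M+\ell^{-2}\theta)G_1G_2\big)I-\nabla G_1\otimes\nabla G_2-\nabla G_2\otimes\nabla G_1 .\]
Then $\Div\mathcal T=(LG_2)\nabla G_1+(LG_1)\nabla G_2-\ell^{-2}G_1G_2\,n\,ds$ as distributions. Test this with a cutoff $\xi$ that equals $1$ in $B_{R/2}$, vanishes outside $B_R$, and has $|\nabla\xi|\le C/R$. Outside $B_{R/2}$, the functions $G_1,G_2$ are bounded, and hence have bounded energy as in (I). We obtain Hadamard's formula
\[r(\nabla_x+\nabla_{x'})G(x,x')=\frac r{\ell^2}\int_\Gamma\xi\,G_1G_2\,n\,ds+O(r/R).\]
By \eqref{green} and \eqref{poles}, $r\ell^{-2}G_1G_2\,ds\le C\,d\omega$ on $\Gamma\cap B_R$. If $e$ is a unit vector with $e\cdot e_1\ge0$, then $n\cdot e\ge-|n-e_1|$. So \eqref{align} implies
\[e\cdot(\nabla_x+\nabla_{x'})G_\infty\ge0 .\]

Suppose that a ray $x+te$, with $x\in O$, first meets $V$ at $t=t_0$. For small $s>0$, the function $t\mapsto G_\infty(x+(t-s)e,x+te)$ is positive and non-decreasing on $[0,t_0)$. But it tends to $0$ as $t\to t_0$, a contradiction. Hence $O$ is invariant under translations in all these directions $e$. As $d(0,V)=1$, we conclude that $O=\{x_1>-1\}$.

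(V) \emph{The limit states.} We have $1/4\le\rho(z)/r\le C$ and $u(z)\ge cr$. So subsequences of $\hat u,\hat v$ converge in $C^1_{loc}(O)$ to positive harmonic functions with the same value $\lambda$ at $0$. By \eqref{grad}, their product is at most $C(1+x_1)^2$. By Hopf's barrier, each of them is at least a positive multiple of $1+x_1$ on bounded sets. Hence both vanish continuously on $\partial O$, and so both equal $\lambda(1+x_1)$. Step (III) gives $\lambda^2=\lim\Phi(z)=1$.
\end{proof}

We can now prove the first main result. Recall that $\rho=(-\bar yp/\alpha)^{1/2}$, and that $\delta=\sqrt\e+d(\cdot,\partial\Oe)$ in $\overline{\Oe}$.

\begin{theorem}[Uniform regularity]\label{t:unif}
Let Assumptions \ref{a:data} and \ref{a:beta} hold. For each compact $K\subset D$ and each $\kappa>0$ there is $\tau>0$, depending only on the data, $\sigma$, $K$ and $\kappa$, with the following properties. Let $\sqrt\e\le\tau$, and let $\bar g$ be any local optimum of \eqref{Q} satisfying Assumption \ref{a:cq}.
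\begin{enumerate}
\item[(i)] At each point of $K\cap\overline{\Oe}$ where $\delta\le\tau$,
\begin{equation}\label{main}
\Big|\frac\rho\delta-1\Big|+\big||\nabla\rho|-1\big|+\delta\,\Big|\nabla\log\frac{|\bar y|}p\Big|+\Big|\frac{|\nabla\bar y||\nabla p|}\alpha-1\Big|\le\kappa .
\end{equation}
\item[(ii)] For each $x\in K\cap\partial\Oe$ and each $s\in(0,\tau]$ there is a unit vector $e$ such that
\[\{x'\in B_s(x):(x'-x)\cdot e>\kappa s\}\subset\Oe,\]
and the diameter of $B_s(x)$ orthogonal to $e$ lies within distance $\kappa s$ of $\partial\Oe$.
\end{enumerate}
\end{theorem}
\begin{proof}
We may assume $\kappa\le1/100$. Let $K'\subset D$ be a compact neighbourhood of $K$.

(i) Take any sequence of local optima and of points $z\in K'\cap\overline{\Oe}$ with $\delta(z)\to0$ and $\rho(z)\ge\delta(z)/4$. A subsequence converges to a point outside $E_\sigma$, at which we centre $U$. If $d(z,\Gamma)/\ell$ is bounded, apply Lemma \ref{l:micro} at a nearest point of $\Gamma$. Otherwise apply Lemma \ref{l:meso}. In both cases the left-hand side of \eqref{main} at $z$ tends to zero along a subsequence. Hence, for small $\tau$, \eqref{main} holds in $K'\cap\overline{\Oe}$ wherever $\delta\le\tau$ and $\rho\ge\delta/4$.

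Now let $z\in K\cap\overline{\Oe}$ with $\delta(z)\le\tau$. On the segment from $z$ to a nearest point of $\Gamma$, the continuous function $\rho/\delta$ cannot take the value $1/4$. It equals $1$ at the end point. So $\rho(z)>\delta(z)/4$, which proves (i).

(ii) Suppose that the claim fails along a sequence with $\ell\to0$ and $s\to0$. If $s/\ell$ is bounded, this contradicts Lemma \ref{l:micro}, by which the rescaled curves converge to a line in $C^1_{loc}$. So let $s/\ell\to\infty$. Follow an integral curve of $\nabla\rho/|\nabla\rho|^2$ from $x$ to a point $z$ with $\rho(z)=\kappa s/10$. By (i), applied to $K'$, the distance $r=d(z,\Gamma)$ satisfies $r\ge\kappa s/20$ and $|z-x|\le2r\le\kappa s/4$. Lemma \ref{l:meso} at $z$ shows that the claim holds with $e=e_1$, a contradiction.
\end{proof}

\section{The limit shape}\label{s:lim}
\begin{theorem}[Convergence of local optima]\label{t:lim}
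Let Assumptions \ref{a:data} and \ref{a:beta} hold, and let $\gamma\in(0,1)$. Let $\e_j\to0$, and let $\bar g_j$ be local optima of $(Q_{\e_j})$ satisfying Assumption \ref{a:cq}, with states $\bar y_j$ and adjoint states $p_j$. Suppose that their designs $\Omega_j$ lie in a fixed compact set $K\subset D$. Then there are a subsequence and a connected open set $\Omega$, with $E_\sigma\subset\Omega\subset K$, such that the following holds.
\begin{enumerate}
\item[(i)] $\partial\Omega_j\to\partial\Omega$ in the Hausdorff distance and $\chi_{\Omega_j}\to\chi_\Omega$ in $L^1(D)$. For large $j$, $\Omega_j$ is homeomorphic to $\Omega$.
\item[(ii)] $\bar y_j\to y$ and $p_j\to p$ uniformly in $D$, where $y,p\in H^1_0(\Omega)$ are extended by zero. For some $\zeta\in L^\infty(\Omega)$,
\begin{equation}\label{limsys}
\begin{gathered}
-\Delta y+\beta(y)=f,\qquad-\Delta p+\zeta p=2\chi_E(y-y_d)\quad\text{in }\Omega,\\
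\zeta\in[\beta'_-(y),\beta'_+(y)]\quad\text{a.e.\ in }\Omega .
\end{gathered}
\end{equation}
\item[(iii)] $\partial\Omega$ is the union of finitely many closed regular $C^{1,\gamma}$ curves, which may touch themselves or each other. Along these curves, $\nabla y$ and $\nabla p$ have continuous one-sided limits from $\Omega$, and everywhere
\begin{equation}\label{bern}
\partial_\nu y\;\partial_\nu p=-\alpha .
\end{equation}
\item[(iv)] If the $\bar g_j$ are global minimizers, the cost of $\Omega$ in \eqref{P} does not exceed that of any Lipschitz domain $\Omega'$ with $E\subset\Omega'\subset D$.
\end{enumerate}
\end{theorem}
\begin{proof}
(I) \emph{The limit.} Along a subsequence, $d(\cdot,\R^2\setminus\Omega_j)$ converges uniformly to the distance function $d$ of a closed set. Let $\Omega:=\{d>0\}$. On each compact subset of $\Omega$, $\theta_j=0$ for large $j$. So we may assume that $u_j\to u$ and $v_j\to v$ locally uniformly in $\Omega$ and in $C^1_{loc}(\Omega\setminus\bar E)$, and that $\zeta_j\to\zeta$ weakly$^*$. The functions $y:=-u$ and $p:=\alpha v$ satisfy the two equations in \eqref{limsys}. The inclusion follows because $\beta'_+$ is upper and $\beta'_-$ is lower semicontinuous.

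Let $\rho:=\sqrt{uv}$. For every $\kappa$, estimate \eqref{main} passes to the limit, with $d$ in place of $\delta$.

(II) \emph{Topology.} Let $\tau<\sigma/2$ correspond to $\kappa=1/100$, and fix $t\in(0,\tau/2)$. Define the collars
\[\mathcal C_j:=\{x\in\overline{\Omega_j}:\delta_j\le2t,\ \rho_j\le t\},\qquad\mathcal C:=\{x\in\Omega:d\le2t,\ \rho\le t\}.\]
By \eqref{main}, the first inequality in each definition is strict, and the maps $\rho_j:\mathcal C_j\to[\ell_j,t]$ and $\rho:\mathcal C\to(0,t]$ are proper $C^1$ submersions. The collars are therefore products of their $t$-level curves with an interval. Hence $\Omega_j$ is homeomorphic to $\Omega_j\setminus\mathcal C_j$, and $\Omega$ to $\Omega\setminus\mathcal C$. These smaller sets are bounded by regular level curves of $\rho_j$ and $\rho$, near which $\rho_j\to\rho$ in $C^1$. So they are homeomorphic for large $j$.

For fixed $s\in(0,t)$ and large $j$, each point of $\partial\Omega_j$ lies within distance $2s$ of a point where $\rho_j=s$, and so $d\ge s/2$. Thus all limit points of $\partial\Omega_j$ belong to $\partial\Omega$. Conversely, each point of $\partial\Omega$ is approached both by $\Omega_j$ and by its complement. This proves the Hausdorff convergence.

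Along integral curves of $\nabla\rho_j/|\nabla\rho_j|^2$, \eqref{main} gives $|\frac d{d\rho_j}\log(u_j/v_j)|\le1/\rho_j$. Hence $u_j^2=\rho_j^2u_j/v_j\le C\rho_j$ in $\mathcal C_j$. By the maximum principle, $u_j\le C\sqrt{\ell_j}$ in $D\setminus\Omega_j$. Together with $v_j\le Cu_j$, this gives uniform convergence in $D$ to continuous functions in $H^1_0(D)$ that vanish outside $\Omega$. Such functions belong to $H^1_0(\Omega)$, and (ii) is proved.

In a component of $\Omega$ not containing $E$, the non-negative subharmonic function $v$ would vanish. This contradicts \eqref{main}, so $\Omega$ is connected.

(III) \emph{Regularity.} In $\mathcal C$ we have
\begin{equation}\label{pm}
\frac\rho u\nabla u=\nabla\rho+\frac\rho2\nabla\log\frac uv,\qquad\frac\rho v\nabla v=\nabla\rho-\frac\rho2\nabla\log\frac uv .
\end{equation}
So $|\nabla u|\ge cu/\rho\ge c$ and $|\nabla v|\ge cv/\rho$. It follows that $\bar\partial\log\partial u=\Delta u/(4\partial u)$ and $\bar\partial\log\partial v=\zeta v/(4\partial v)$ are bounded. Let $\Psi$ be either of the locally defined functions
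\[\log(4\,\partial u\,\partial v),\qquad i\log(\partial u/\partial v),\]
with the principal branch in the second case. By \eqref{pm} and \eqref{main}, $\operatorname{Re}\Psi$ is single-valued and tends to $0$ as $d\to0$. Let $S\in C^{0,\gamma}(\R^2)$ be the Cauchy transform of $\chi_{\mathcal C}\bar\partial\Psi$. Then $\Psi-S$ is holomorphic. Its real part $h$ is continuous in $\bar{\mathcal C}$, with H\"older continuous values $-\operatorname{Re}S$ on $\partial\Omega$.

We construct a barrier. Since
\[\Delta\rho=\frac\rho2\Big(\frac{\Delta u}u+\frac{\Delta v}v\Big)-\frac\rho4\Big|\nabla\log\frac uv\Big|^2\le\Lambda\rho,\]
we have $\Delta(\rho^\gamma)\le-cd^{\gamma-2}$ in $\mathcal C$ if $t$ is small. For $x_0\in\partial\Omega$, the function $|x-x_0|^\gamma+C\rho^\gamma$ is therefore superharmonic in $\mathcal C$. By comparison, $|h(x)-h(x_0)|\le C|x-x_0|^\gamma$. Interior estimates for $\Psi-S$ now give, for $d(x)\le t/4$,
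\[\operatorname*{osc}_{B_{d(x)/2}(x)}\log\partial u+\operatorname*{osc}_{B_{d(x)/2}(x)}\log\partial v\le Cd(x)^\gamma .\]
Summing over dyadic values of $\rho$ along integral curves of $\nabla\rho$, we find that $|\nabla u|$ and $|\nabla v|$ lie between positive constants. By \eqref{pm}, $u$ is comparable to $d$. As $\Delta u=\tilde\beta(u)-\tilde f$ has a bounded gradient, Schauder estimates yield $u\in C^2$ and $|D^2u|\le Cu^{\gamma-1}$.

For small $s_0$, the set $\mathcal C\cap\{u=s_0\}$ consists of finitely many closed curves. Transport them by the flow of $\nabla u/|\nabla u|^2$ to obtain parametrizations $X(\cdot,s)$ of the level curves $\{u=s\}$, $0<s\le s_0$. The derivative of this vector field is $O(s^{\gamma-1})$, which is integrable at $0$. By Gronwall's inequality, $X(\cdot,s)$ converges in $C^1$, as $s\to0$, to regular closed curves. Their union is $\partial\Omega$.

The gradient of $\nabla u\circ X$ is $O(s^{\gamma-1})$, so $\nabla u\circ X$ is of class $C^{0,\gamma}$ up to $s=0$. It is a non-vanishing normal field, and so the limit curves are of class $C^{1,\gamma}$. By the oscillation bound, $\nabla v\circ X(\cdot,s)$ converges uniformly as well. Since both functions $\operatorname{Re}\Psi$ vanish in the limit, the two gradients have the same direction and $|\nabla u||\nabla v|=1$. This is \eqref{bern}. In particular $|\partial\Omega|=0$, which gives $\chi_{\Omega_j}\to\chi_\Omega$ in $L^1(D)$.

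(IV) \emph{Global minimizers.} The control $\e_j\chi_{D\setminus\Omega'}$ is admissible. Its states are bounded in $H^1_0(D)$ and tend to zero in $L^2(D\setminus\Omega')$. As $\Omega'$ is Lipschitz, they converge weakly to the state of $\Omega'$. Comparing the costs and using (i) and (ii) proves (iv).
\end{proof}

\begin{corollary}
For each compact $K\subset D$ there are $\e_0>0$ and $m_0\in\mathbb N$ with the following property. If $\e<\e_0$ and a local optimum satisfies Assumption \ref{a:cq} and $\Oe\subset K$, then $\Oe$ is connected and has at most $m_0$ holes.
\end{corollary}
\begin{proof}
Otherwise there is a sequence $\e_j\to0$ whose designs are disconnected or have more than $j$ holes. By Theorem \ref{t:lim}, infinitely many of them are homeomorphic to one connected set, a contradiction.
\end{proof}

\section{Conditions on the given data for which the distance requirements are satisfied}\label{s:data}
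In this section, Assumption \ref{a:cq} is not presupposed. We use only Lemma \ref{l:first}(i).

\begin{lemma}\label{l:in}
Let $E$ be of class $C^{1,1}$ with $E_{2\sigma}\Subset D$. Suppose that $f\not\equiv\beta(0)$ in $E$ and that $y_d\le y_D-\lambda$ a.e.\ in $E$ for some $\lambda>0$. Then there are $\alpha_+,\e_0>0$, depending only on $E$, $\sigma$, $\Lambda$, $\lambda$ and $\tilde f|_E$, such that every local optimum satisfies Assumption \ref{a:cq} if $\alpha<\alpha_+$ and $\e<\e_0$.
\end{lemma}
\begin{proof}
Constants in this proof depend only on the listed quantities. Let $x_0$ be a point of $\{x\in\bar D\setminus E:up\le\alpha\e\}$ nearest to $E$. Suppose that $s:=d(x_0,E)<\sigma$. Let $B_{r_0}(z)\subset E$ be a disc of fixed radius that is tangent to $\partial E$ at a point nearest to $x_0$. Then $|x_0-z|=r_0+s$, and $\theta=0$ in $B_{r_0+s}(z)$.

In $E$, the functions $u$ and $p\ge0$ dominate the Dirichlet solutions for $-\Delta+\Lambda$ with sources $\tilde f$ and $2\lambda$, respectively. So $u,p\ge c$ in $B_{r_0/2}(z)$. Hence $u,p\ge c\psi$, where
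\[-\Delta\psi+\big(\Lambda+\e^{-1}\chi_{\{|x-z|>r_0+s\}}\big)\psi=0\quad\text{for }r_0/2<|x-z|<r_0+2\sigma,\]
with $\psi=1$ on the inner circle and $\psi=0$ on the outer one. Hopf's barrier gives $\psi\ge c\ell$ at radius $r_0+s-\ell$. Harnack's inequality at scale $\ell$ then gives $\psi(x_0)\ge c\ell$. Thus $\alpha\e\ge u(x_0)p(x_0)\ge\alpha_+\e$ with a constant $\alpha_+>0$, contrary to $\alpha<\alpha_+$.
\end{proof}

\begin{lemma}\label{l:out}
Let $D$ be convex, let $y_d\le y_D$ a.e.\ in $E$, and let $N:=\{x\in D:d(x,\partial D)<2\sigma\}$ be disjoint from $E$. Let $\bar p\in H^1_0(D)$ solve $-\Delta\bar p=2\chi_E|y_d|$, and set
\[\alpha_-:=\sup_N\bar p\,\Big(\sigma^{-2}\sup_N|y_D|+\frac12\sup_N\tilde f\Big).\]
If $\alpha>\alpha_-$ and $\e$ is small, every local optimum satisfies $uv<\e$ where $d(\cdot,\partial D)<\sigma$.
\end{lemma}
\begin{proof}
Let $x_0$ be a point of $\{uv\ge\e\}$ nearest to $\partial D$, and suppose that $s:=d(x_0,\partial D)<\sigma$. Let $e$ be the inner normal of $D$ at a boundary point nearest to $x_0$, and let $t(x):=(x-x_0)\cdot e$. By convexity, $d(x,\partial D)\le t(x)+s$ in $D$. Hence $\theta=1$ in $D\cap\{t<0\}$, and $D\cap\{t\le\sigma\}\subset N$.

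Put $f_0:=\sup_N\tilde f$, and note that $0\le p\le\bar p$. Comparison for $-\Delta+\e^{-1}\chi_{\{t<0\}}$ in $D\cap\{t<\sigma\}$ gives
\begin{align*}
p&\le\sigma^{-1}\sup_N\bar p\;\ell\rho_0(t/\ell),\\
u&\le\Big(\sigma^{-1}\sup_N|y_D|+\frac{\sigma f_0}2\Big)\ell\rho_0(t/\ell)+f_0\Big(\e-\frac{\max\{t,0\}^2}2\Big).
\end{align*}
At $x_0$ we obtain $\alpha\le\alpha_-+C\ell$, which is false for small $\e$.
\end{proof}

\begin{corollary}
Under the hypotheses of Lemma \ref{l:in}, with $\alpha<\alpha_+$, Theorem \ref{t:unif} applies to all local optima of \eqref{Q} for small $\e$. If the hypotheses of Lemma \ref{l:out} hold too and $\alpha_-<\alpha<\alpha_+$, then Theorem \ref{t:lim} applies to every sequence of local optima with $\e_j\to0$.
\end{corollary}
\begin{proof}
Lemma \ref{l:in} gives Assumption \ref{a:cq}. Lemma \ref{l:out} gives $\Oe\subset\{x\in D:d(x,\partial D)\ge\sigma\}$.
\end{proof}

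\begin{remark}
The two lemmas are compatible. Fix $E$, $\beta$, $f|_E$, $\lambda$ and $\sigma=1$. For large $R$, take $D=B_R(0)$, $f=\beta(0)-R^{-2}$ outside $E$, and $y_d=y_D-\lambda$. The Green function of the disc gives $|y_D|\le C\log R$ in $D$. In $N$ it gives $|y_D|\le C/R$ and $\bar p\le C(\log R)/R$. Hence $\alpha_-\le C(\log R)/R^2$, whereas $\alpha_+$ does not depend on $R$. So each $\alpha<\alpha_+$ is covered once $R$ is large, with no convexity or symmetry required of $E$.
\end{remark}

\appendix
\section{Proof of Lemma \ref{l:first}}\label{app}
(I) Let $k$ be a perturbation. On $\{k\ne0\}$, replace $\bar g$ by the value in $[0,\e]$ at which $H_\e$ equals $\theta+k$. If $|\{k\ne0\}|$ is small, the new control lies in the ball of optimality. Let
\[\mathcal R:=\beta(\bar y+w)-\beta(\bar y)-\zeta w,\]
which is non-negative by convexity. Test \eqref{w} with $p$ and \eqref{adj} with $w$. Multiplied by $\e/\alpha$, the change of the objective becomes
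\begin{equation}\label{exp}
0\le\int_Dk(uv-\e)-\int_Dkvw+\frac\e\alpha\Big(\int_Ew^2-\int_Dp\,\mathcal R\Big).
\end{equation}
In case (a) of Assumption \ref{a:beta} we have $p\ge0$, so $-p\mathcal R\le0$. In case (b) we have $\mathcal R\le Cw^2$. In both cases,
\begin{equation}\label{rem}
-p\,\mathcal R\le Cw^2\chi_{\{p<0\}} .
\end{equation}
For fixed $\e$, we have $\|w\|_{L^2}\le C_\e\|k\|_{L^1}$ and $\|w\|_{L^\infty}\le C_\e\|k\|_{L^2}$. Thus \eqref{exp} implies $\int k(uv-\e)\ge-o(\|k\|_{L^1})$. For $s>0$, take $k=(1-\theta)\chi_A$ with small sets $A\subset\{uv<\e-s\}\setminus E$, and $k=-\theta\chi_A$ with small sets $A\subset\{uv>\e+s\}\setminus E$. This proves (i).

(II) Under Assumption \ref{a:cq}, part (i) gives $uv\ge\e$ in $E_\sigma\setminus\bar E$. By the maximum principle, $v>0$ in $D\setminus\bar E$. Now \eqref{exp} and \eqref{rem} yield \eqref{basic}.

(III) In this step, constants may depend on $\e$, on $\bar g$ and on the point considered. Let $\psi:=uv-\e$. Suppose that $\psi$ and $\nabla\psi$ vanish at a point of $D\setminus\bar E$, which we take as the origin.

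If $k$ has a sign and is supported in a small disc $B_r$, the logarithmic singularity of the Green function gives $|w|\ge c\log(1/r)\|k\|_{L^1}$ in $B_r$. So, for small $r$, \eqref{basic} implies
\[c\log(1/r)\,\|k\|_{L^1}^2\le\int|k||\psi| .\]
Let $A:=B_r\cap\{|\psi|\le t\}$. One of the perturbations $(1-\theta)\chi_A$ and $-\theta\chi_A$ has $L^1$ norm at least $|A|/2$. Therefore
\begin{equation}\label{level}
|B_r\cap\{|\psi|\le t\}|\le\frac{Ct}{\log(1/r)}\qquad\text{for all }t>0 .
\end{equation}

Near the origin, $\psi$ is the sum of a harmonic function and the Newtonian potential of the bounded function $\Delta\psi$. For $x\in B_r$, expand the kernel in $x$ to first order at source points in $B_{2r}$, and to second order at the others. This gives a homogeneous harmonic polynomial $P_r$ of degree two, with coefficients $O(\log(1/r))$, such that $|\psi-P_r|\le Cr^2$ in $B_r$. After a rotation, $P_r$ is a multiple of $x_1x_2$. Hence $|\psi|\le Cr^2$ in the set
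\[B_r\cap\{|x_1x_2|\le r^2/\log(1/r)\},\]
whose area is at least $cr^2\log\log(1/r)/\log(1/r)$. For small $r$, this contradicts \eqref{level} with $t=Cr^2$. \qed

\end{document}
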